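\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\inw}{\operatorname{in}}
\newcommand{\outw}{\operatorname{out}}

\title{Clustering Oracles for Directed Graphs in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a bounded degree directed graph splits into $k$ directed expanders arranged in $h$ layers. Any number of edges may lead from a layer to a later one, and all other edges between clusters make up at most an $\e$ fraction of the graph. The clusters are thus a robust version of strongly connected components. They need not have sparse boundaries, and a random walk may leave its cluster after a constant number of steps. Can one find the cluster of a given vertex in sublinear time?

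We show that the product $\e h$ decides whether this is possible in birthday paradox time. For every $\delta>0$ we give a clustering oracle with preprocessing and query time $\mathrm{poly}(k)\cdot n^{1/2+\delta}$ that misclassifies an $O_\delta(\e h\log\frac1{\e h})$ fraction of the vertices, for constant $\e$ and constant inner conductance. Cluster sizes are arbitrary and the graph need not be Eulerian. Conversely, every oracle needs $n^{1/2+\widetilde\Omega(\e h)}$ probes when $\e h\le 1/2$. Without a bound on $\e h$, nearly the whole graph must be read: for every $\eta>0$ there is a constant inner conductance for which $n^{1-\eta}$ probes are needed, however small $\e$ is, with constantly many clusters. Undirected graphs with the same parameters can be clustered in time $n^{1/2+O(\e)}$.

The algorithm locally computes an approximate circulation that separates the edges inside clusters from the rest, and then calls an undirected classifier of Kapralov and Kochetkova. The lower bounds treat the cycles that an algorithm has found as a short advice string, and show that their number falls rapidly along a tower of graph lifts.
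\end{abstract}

\tableofcontents

\section{Introduction}

A clustering oracle reports the cluster of a queried vertex after reading a small part of the graph. Gluch, Kapralov, Lattanzi, Mousavifar and Sohler~\cite{GKLMS} constructed one for undirected graphs made of $k$ clusters with inner conductance $\varphi$ and outer conductance $\e$. For constant $k$ it runs in time about $n^{1/2+O(\e/\varphi^2)}$, close to the birthday paradox bound~\cite{GR,CKKMP}. Later work improved the dependence on $k$~\cite{SP,KKW} and allowed arbitrary cluster sizes and noise~\cite{KK}. All of these algorithms use the fact that a cluster has a sparse boundary.

In a directed graph, a cluster can be perfectly well defined and have a dense boundary. The basic example is a strongly connected component. It may send most of its edges to other components, and what delimits it is that no path comes back. The robust version of this notion is the one used in directed expander decompositions~\cite{BPS}: each cluster expands in both directions, and the graph of clusters becomes acyclic once a few edges are deleted. We ask the following question.

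\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering
Suppose that, after deleting an $\e$ fraction of its edges, a directed graph has strongly connected components that are expanders. How many probes does it take to find the component of a vertex?}}
\end{center}

The answer depends on a parameter that has no undirected counterpart, namely the number $h$ of layers in the acyclic graph of clusters.

\begin{theorem}[Informal]
If $\e h$ is small, then directed graphs have clustering oracles with preprocessing and query time close to $\sqrt n$. If $\e h$ is bounded away from zero, they do not. If $\e h$ is unrestricted, then no exponent below $1$ works for all constant values of the inner conductance, even when $\e$ is arbitrarily small and $k$ is constant.
\end{theorem}

To our knowledge this is the first sublinear time clustering oracle for directed graphs with dense cuts between clusters.

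\paragraph{Main challenges and comparison to undirected oracles.}
Take two directed expanders $C_1,C_2$ and add a linear number of random edges from $C_1$ to $C_2$. If we forget the directions, the graph is a single expander, so the undirected oracles do not apply. If we follow the directions, a walk leaves $C_1$ almost at once. Even inside a single directed expander, a walk can concentrate on a vanishing fraction of the vertices, because in-degrees and out-degrees need not agree. We must therefore recognize the edges between clusters before random walks are of any use. Such an edge differs from the others in lying on few cycles, and the graph may have no short cycles at all.

\paragraph{Our contributions: local access to the edges inside clusters.}
Let $G=(V,E)$ be a directed graph on $n$ vertices with in-degrees and out-degrees at most $d$. A \emph{probe} returns the $i$-th out-neighbor or the $i$-th in-neighbor of a given vertex. We write $E(S,S')$ for the set of edges from $S$ to $S'$.

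\begin{definition}[Directed inner conductance]
The inner conductance of $C\subseteq V$ is
\[
\min_{S\subseteq C,\ 0<|S|\le |C|/2}\ \frac{\min\{|E(S,C\setminus S)|,\ |E(C\setminus S,S)|\}}{d|S|},
\]
and is $1$ if $|C|=1$.
\end{definition}

\begin{definition}[$(k,\varphi,\e,h)$-clustering]
Consider a partition of $V$ into at most $k$ clusters of inner conductance at least $\varphi$, and a layer function $\lambda:V\to\{1,\dots,h\}$ that is constant on each cluster. An edge $(u,v)$ between different clusters is \emph{forward} if $\lambda(u)<\lambda(v)$ and \emph{backward} otherwise. The partition is a $(k,\varphi,\e,h)$-clustering if there are at most $\e dn$ backward edges. We write $I$ for the set of edges inside clusters.
\end{definition}

Nothing is assumed about forward edges or cluster sizes. The undirected model of~\cite{GKLMS} is a special case with $h=1$. Throughout, $\Gamma$ stands for a quantity of the form $(2d)^{O(\e^{-3}\log(2/\e))}$. It does not depend on $n$ or $k$.

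\begin{theorem}[Edge oracle]\label{thm:edge}
For every $G$ and $\e,\varphi\in(0,1)$ there is a set $H\subseteq E$ whose membership can be decided deterministically in time $\Gamma$, such that every $(k,\varphi,\e,h)$-clustering of $G$ satisfies
\[
|H\triangle I|\le 48\,\frac{\e h}{\varphi}\,dn .
\]
\end{theorem}

\paragraph{Our results: a directed clustering oracle.}

\begin{definition}[Clustering oracle]
A clustering oracle gives query access, after preprocessing, to a labeling of $V$ that depends only on $G$ and the random seed. It has \emph{error} $\gamma$ if, with probability at least $9/10$, the clusters can be given distinct names so that all but $\gamma n$ vertices are labeled with the name of their cluster.
\end{definition}

\begin{theorem}[Upper bound]\label{thm:main}
For every $\delta>0$ there is a constant $C_\delta$ such that the following holds. Let $G$ admit a $(k,\varphi,\e,h)$-clustering with $\xi:=\e h/\varphi^3\in(0,1/2]$, and let $\gamma=C_\delta\,\xi\log(1/\xi)$.
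\begin{enumerate}
\item There is an algorithm without preprocessing that, for all $u,v$ outside a set of at most $\gamma n$ vertices, decides whether $u$ and $v$ lie in the same cluster. With probability at least $0.99$ it is correct and takes time at most $C_\delta\Gamma r^{1/2+\delta}$, where $r$ is the size of the smaller of their clusters.
\item There is a clustering oracle with error $\gamma$, preprocessing time $C_\delta\Gamma k^2n^{1/2+\delta}$ and query time $C_\delta\Gamma k\,n^{1/2+\delta}$. It stores its random seed and $O(k/\xi)$ vertices.
\end{enumerate}
\end{theorem}

\paragraph{Our results: lower bounds.}
The \emph{cost} of an oracle is the larger of the number of probes in its preprocessing and in one query. The next two theorems hold for infinitely many $n$, with all other parameters fixed.

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider clustering oracles with error $1/100$.
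\begin{enumerate}
\item Let $h\ge2$, $\e>0$ and $\rho=\min\{\e h,1/2\}$. On graphs of degree $O(1/\rho)$ with a $(2h,1/25,\e,h)$-clustering, every oracle has cost at least $n^{1/2+\Omega(\rho/\log(1/\rho))}$.
\item For every $\eta\in(0,1)$ there is a $d$ such that, for every $\e\in(0,1)$, there are $k,h\le(2/\e)^{O(\log(2/\eta))}$ with the following property. On graphs of degree $d$ with a $(k,1/d,\e,h)$-clustering, every oracle has cost at least $n^{1-\eta}$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main} and the first item, for $\varphi=1/25$ the optimal exponent tends to $1/2$ if and only if $\e h\to0$. In the second item $\varphi$ is fixed before $\e$. So an assumption of the form $\e\le f(\varphi)$, which suffices for undirected graphs, cannot give a universal exponent below $1$.

Our algorithm probes edges in both directions. This is also necessary.

\begin{theorem}[Out-neighbor probes]\label{thm:out}
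For every $\eta\in(0,1)$ there is a $d$ such that every oracle with error $1/100$ that probes only out-neighbors has cost at least $n^{1-\eta}$ on graphs of degree at most $d$ with a $(2,1/d,0,2)$-clustering.
\end{theorem}

Some gaps remain. Our error bound is for the whole graph, whereas that of~\cite{GKLMS} holds for each cluster. The factor $\Gamma$ is exponential in $\mathrm{poly}(1/\e)$. The upper and lower bounds do not match in the rate at which the exponent approaches $1/2$. We also do not know whether cost $n^{1-c(d,\varphi)}$ is achievable for every constant $h$.

\paragraph{Other related work.}
Clustering oracles grew out of expansion testing and cluster testing~\cite{GR,CPS,CKKMP}. Robust undirected algorithms were given in~\cite{KPS,Peng}, with a logarithmic loss in conductance that was removed in~\cite{KK}. The theorem of~\cite{KK} is the global step of our algorithm, and we use it as a black box.

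The link between directed cuts and circulations goes back to Hoffman~\cite{Hoffman}. Lau, Tung and Wang~\cite{LTW} proved a Cheeger inequality for directed conductance using Eulerian reweightings. Gupte et al.~\cite{Agony} showed that finding the largest Eulerian subgraph is dual to finding a layering whose backward edges have the least total length. These works compute their circulations globally. Turning a constant round distributed algorithm into a local one is the method of Parnas and Ron~\cite{PR}.

Lower bounds that hide a partition in the parities of cycles appear in~\cite{GR,CKKMP}. Recursive instances were used to raise a query exponent for matchings in~\cite{BRR}. Separations between one-way and two-way access were first shown by Bender and Ron~\cite{BR}.

\section{Preliminaries}

Graphs may have loops and parallel edges. As in~\cite{GKLMS,KKW}, an undirected graph of degree at most $\Delta$ is made $\Delta$-regular by adding loops. Arithmetic operations have unit cost. We write w.h.p.\ for probability $1-o(1)$.

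A set $K$ in a $\Delta$-regular undirected graph is a \emph{$(\varphi',\e')$-cluster} if at most $\e'\Delta|K|$ edges leave it, and every $S\subseteq K$ with $|S|\le|K|/2$ has at least $\varphi'\Delta|S|$ edges to $K\setminus S$. If the edges leaving $K$ are replaced by loops, then by Cheeger's inequality the lazy walk on $K$ has second eigenvalue at most $1-\varphi'^2/4$.

\begin{theorem}[{\cite[Theorem 1.3]{KK}}]\label{thm:KK}
There are absolute constants $c_0,C_0>0$ and a randomized algorithm without preprocessing with the following guarantee. Let $0<\e'\le c_0\varphi'^2$ and $\beta=\e'/\varphi'^2$. Let $\mathcal K$ be a family of disjoint $(\varphi',\e')$-clusters in an otherwise arbitrary regular undirected graph. Then there is a set $B$ with $|B\cap K|\le C_0\beta^{1/50}|K|$ for all $K\in\mathcal K$, such that for all $u,v\in(\bigcup\mathcal K)\setminus B$ the algorithm decides correctly, with probability at least $0.9$, whether $u$ and $v$ lie in the same cluster. Its expected running time is at most
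\[
C_0(\e'\varphi')^{-C_0}\,r^{\frac12+C_0\frac{\log\log(1/\beta)}{\log(1/\beta)}},
\]
where $r$ is the size of the smaller of their clusters.
\end{theorem}

\section{Technical overview}

\subsection{Local access to the edges inside clusters}

Flow that moves forward in a circulation has to return along backward edges. So a circulation with bounded edge weights puts total weight $O(\e h\,dn)$ between clusters. The same is true if conservation fails by $O(\e d)$ at an average vertex, and this slack allows a local computation.

We need such a circulation that also uses almost every edge inside a cluster. We give each vertex a potential, and let the weight of an edge be a nondecreasing function of the drop in potential along it. An edge that goes down has weight at least $1$. An edge that goes slightly up has weight about $\varphi$, and one that goes far up has weight $0$. In a directed expander the total drop of any potential is at least $\varphi$ times its total rise. This forces the equilibrium potential to be almost flat on the clusters (Section~\ref{sec:potential}). The equilibrium minimizes a well conditioned convex function, so a constant number of gradient steps approximates it (Section~\ref{sec:edge}).

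The edges of non-negligible weight form an undirected graph in which most clusters have a large expanding core with a sparse boundary. Theorem~\ref{thm:KK} applies to these cores (Section~\ref{sec:main}).

\subsection{Hard instances}

We label clusters by vectors $(a_0,\dots,a_M)$. An edge of level $\ell\ge1$ increments $a_\ell$ modulo $q$ and rerandomizes the lower coordinates. Edges of level $0$ stay in their cluster. Only the edges that wrap around are backward, so $\e\le1/q$. Levels are hidden, and each level has many more edges than the one below it.

An algorithm learns about coordinate $\ell$ only by closing a cycle of edges of level at most $\ell$. If it closes $Z$ such cycles, then it has $O(Z)$ bits of advice about which edges have level below $\ell$. We show that this lets it grow components of those edges to size only about $Z$. By the birthday paradox they contain about $Z^2/n$ cycles. Starting from $Z=n^{1-\eta}$, the cycles run out after $O(\log(1/\eta))$ levels, and $a_0$ stays hidden (Section~\ref{sec:lower}).

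\section{Properties of the equilibrium potential}\label{sec:potential}

Let $\clip(t)=\min\{1,\max\{0,t\}\}$, and define
\[
w(x)=\frac\varphi2\clip(x+2)+\clip(x/\e),\qquad \psi(x)=\int_{-\infty}^xw(t)\,dt .
\]
The function $w$ is nondecreasing and $1/\e$-Lipschitz, with values in $[0,2]$. It satisfies
\begin{equation}\label{eq:w}
w=0\text{ on }(-\infty,-2],\quad w\le\tfrac\varphi2\text{ on }(-\infty,0],\quad w\ge\tfrac\varphi8\text{ on }[-\tfrac74,\infty),\quad w\ge1\text{ on }[\e,\infty).
\end{equation}
Also $\psi\ge0$ and $\psi(0)\le1$. For $p\in\R^V$ put
\[
F(p)=\sum_{(u,v)\in E}\psi\big(p(u)-p(v)\big)+\frac{\e^2d}{2}\|p\|_2^2 .
\]
This function is strongly convex. Let $p^*$ be its minimizer. For $e=(u,v)$ write $x_e=p^*(u)-p^*(v)$ and $w_e=w(x_e)$. Let $\inw(v)$ and $\outw(v)$ be the total weight entering and leaving $v$. Fix a $(k,\varphi,\e,h)$-clustering for the rest of this section.

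\begin{lemma}[Approximate conservation]\label{lem:cons}
We have $\|p^*\|_2^2\le2n/\e^2$, $\ \sum_v|\inw(v)-\outw(v)|\le\sqrt2\,\e dn$, and $\sum_ew_ex_e\le0$.
\end{lemma}
\begin{proof}
The first claim follows from $F(p^*)\le F(0)\le dn$. The condition $\nabla F(p^*)=0$ says that
\[
\inw(v)-\outw(v)=\e^2d\,p^*(v).
\]
The second claim follows by Cauchy--Schwarz. Finally,
\[
\sum_ew_ex_e=\sum_vp^*(v)\big(\outw(v)-\inw(v)\big)=-\e^2d\|p^*\|_2^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Little weight between clusters]\label{lem:cross}
$\sum_{e\notin I}w_e\le4\e h\,dn$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cons},
\[
\sum_{e=(u,v)}w_e\big(\lambda(v)-\lambda(u)\big)=\sum_v\lambda(v)\big(\inw(v)-\outw(v)\big)\le\sqrt2\,\e h\,dn .
\]
On the left, an edge of $I$ contributes $0$, a forward edge at least $w_e$, and a backward edge at least $-2(h-1)$. So the forward edges have total weight at most $\sqrt2\,\e h\,dn+2(h-1)\e dn$. The backward edges have total weight at most $2\e dn$.
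\end{proof}

Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

\begin{lemma}[The potential is almost flat on clusters]\label{lem:flat}
$\sum_{e\in I}x_e^-\le18\,\e h\,dn/\varphi$.
\end{lemma}
\begin{proof}
For a cluster $C$ and $t\in\R$, let $S=\{v\in C:p^*(v)>t\}$ and $m=\min\{|S|,|C\setminus S|\}$. Expansion gives $|E(S,C\setminus S)|\ge\varphi dm$, and the degree bound gives $|E(C\setminus S,S)|\le dm$. Integrating over $t$ and summing over $C$, we get
\begin{equation}\label{eq:coarea}
\sum_{e\in I}x_e^+\ge\varphi\sum_{e\in I}x_e^- .
\end{equation}
By \eqref{eq:w}, every edge satisfies both $w_ex_e\ge x_e^+-\e-\frac\varphi2x_e^-$ and $w_ex_e\ge-2w_e$. We use the first bound on $I$ and the second elsewhere. With Lemmas~\ref{lem:cons} and~\ref{lem:cross} and \eqref{eq:coarea},
\[
0\ge\sum_ew_ex_e\ge\frac\varphi2\sum_{e\in I}x_e^--\e dn-8\e h\,dn .\qedhere
\]
\end{proof}

\section{An edge oracle}\label{sec:edge}

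\begin{algorithm}[H]
\caption{\textsc{KeepEdge}$(G,(u,v),\e,\varphi)$}\label{alg:edge}
\begin{algorithmic}[1]
\State $T:=\lceil8\e^{-3}\ln(6/\e)\rceil$
\State Define $p_0:=0$ and $p_{i+1}:=p_i-\frac{\e}{5d}\nabla F(p_i)$
\State Compute $p_T(u)$ and $p_T(v)$ from the neighborhoods of $u$ and $v$
\State \Return \textsc{True} if and only if $p_T(u)-p_T(v)\ge-3/2$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Let $H$ be the set of edges accepted by Algorithm~\ref{alg:edge}. The $v$-th coordinate of $\nabla F(p)$ depends only on the values of $p$ at $v$ and its neighbors. Hence $p_T(v)$ can be computed in time $(2d)^{O(T)}$.

We have $\sum_{(u,v)\in E}(p(u)-p(v))^2\le4d\|p\|_2^2$ for all $p$. So $\nabla F$ is $5d/\e$-Lipschitz, and $F$ is $\e^2d$-strongly convex. Each gradient step therefore contracts the distance to $p^*$ by a factor $1-\e^3/5$.

Call $e=(u,v)$ \emph{inaccurate} if $|p_T(u)-p_T(v)-x_e|>1/4$. By Lemma~\ref{lem:cons}, the number of inaccurate edges is at most
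\[
64d\,\|p_T-p^*\|_2^2\le128\,\e^{-2}\exp(-2T\e^3/5)\,dn\le\e dn .
\]
An accurate edge of $H\setminus I$ has $x_e\ge-7/4$, and so $w_e\ge\varphi/8$. By Lemma~\ref{lem:cross} there are at most $32\,\e h\,dn/\varphi$ of these. An accurate edge of $I\setminus H$ has $x_e^->5/4$. By Lemma~\ref{lem:flat} there are at most $15\,\e h\,dn/\varphi$ of these. The three bounds add up to the claim.
\end{proof}

\section{The main algorithm and its analysis}\label{sec:main}

From now on we view $H$ as an undirected $\Delta$-regular graph with $\Delta=2d$. A probe to $H$ takes time $\Gamma$. Since $\xi\le1/2$, all factors polynomial in $1/\varphi$ and $1/\xi$ can be absorbed into $\Gamma$.

Given $\delta$, fix $\beta\in(0,\min\{c_0,1/4\}]$ so small that $C_0\beta^{1/50}\le1/100$ and the exponent in Theorem~\ref{thm:KK} is at most $(1+\delta)/2$. Put $\varphi'=\varphi/4$ and $\e'=\beta\varphi'^2$.

\subsection{Clusters have expanding cores}

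The next lemma is a standard pruning argument; compare~\cite{SW}.

\begin{lemma}\label{lem:core}
There is a family $\mathcal K$ of $(\varphi',\e')$-clusters of $H$, contained in distinct clusters of $G$, that covers all but $O(\xi n/\beta)$ vertices.
\end{lemma}
\begin{proof}
For a cluster $C$, let $b_C$ be the number of its internal edges missing from $H$. Let $c_C$ be the number of edges of $H$ that leave $C$. By Theorem~\ref{thm:edge},
\begin{equation}\label{eq:err}
\sum_C(b_C+c_C)\le2|H\triangle I|\le48\,\xi\varphi^2\Delta n .
\end{equation}
Discard the clusters with $b_C+c_C>\e'\Delta|C|/2$. By \eqref{eq:err} they contain $O(\xi n/\beta)$ vertices.

Let $C$ be a remaining cluster, so that $b_C\le\varphi\Delta|C|/24$. For $X\subseteq C$ let $e(X)$ count the edges of $H$ between $X$ and $C\setminus X$. If $|X|\le2|C|/3$, then expansion gives $e(X)\ge\varphi\Delta|X|/2-b_C$. Among such sets let $P$ maximize $\varphi'\Delta|X|-e(X)$. Comparing $P$ with the empty set gives
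\[
e(P)\le\varphi'\Delta|P|\le b_C .
\]
In particular $|P|\le|C|/6$. Put $K=C\setminus P$.

If $S\subseteq K$ and $|S|\le|K|/2$, then $|P\cup S|\le2|C|/3$. By maximality, $e(P\cup S)-e(P)\ge\varphi'\Delta|S|$. The left side is at most the number of edges between $S$ and $K\setminus S$. Moreover, at most $e(P)+c_C\le b_C+c_C\le\e'\Delta|K|$ edges leave $K$. So $K$ is a $(\varphi',\e')$-cluster. By \eqref{eq:err}, the sets $P$ contain $O(\xi n)$ vertices in total.
\end{proof}

We call the members of $\mathcal K$ \emph{cores}. The proof also shows that their boundaries contain at most $48\,\xi\varphi^2\Delta n$ edges in total.

\subsection{Classifying pairs}

Let $B$ be the exceptional set that Theorem~\ref{thm:KK} gives for $\mathcal K$. It may be much larger than the error we aim for, so we move the two queried vertices by short walks first.

\begin{algorithm}[H]
\caption{\textsc{Same}$(u,v,R)$}\label{alg:same}
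\begin{algorithmic}[1]
\State $t:=\lceil32\varphi^{-2}\ln(1/\xi)\rceil$
\For{$R$ independent trials, run in lockstep}
\State Let $u',v'$ be the endpoints of $t$-step lazy walks in $H$ from $u,v$
\State Run the algorithm of Theorem~\ref{thm:KK} on $(u',v')$ in $H$
\EndFor
\State \Return an answer as soon as more than $R/2$ trials have given it
\end{algorithmic}
\end{algorithm}

Call a vertex \emph{good} if it lies in a core $K$ and a $t$-step lazy walk from it ends in $K\setminus B$ with probability at least $0.95$. Call it \emph{bad} otherwise.

\begin{lemma}\label{lem:good}
There are $O(\xi/\beta+\xi\log(1/\xi))\,n$ bad vertices.
\end{lemma}
\begin{proof}
Fix a core $K$ with $\partial K$ boundary edges. Let $M_K$ be the lazy walk on $K$ with these edges replaced by loops. It agrees with the walk in $H$ until the latter leaves $K$. Let $a(u)$ be the probability of leaving within $t$ steps from $u$. Since $M_K$ is doubly stochastic, $\sum_{u\in K}a(u)\le t\,\partial K/(2\Delta)$.

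Let $f$ be the indicator of $B\cap K$, and let $\bar f\le1/100$ be its mean on $K$. Then
\[
\|M_K^tf-\bar f\|_2^2\le\exp(-\varphi'^2t/2)\,|K|\le\xi|K| .
\]
The walk from $u$ ends outside $K\setminus B$ with probability at most $a(u)+(M_K^tf)(u)$. So a bad $u\in K$ has $a(u)>1/50$ or $(M_K^tf)(u)-\bar f>1/50$. There are at most $25t\,\partial K/\Delta+2500\,\xi|K|$ such vertices. Sum over the cores and add the vertices that they do not cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
Let $u,v$ be good. With probability at least $0.9$, both walks of a trial end in their own cores and outside $B$. In that case the trial is wrong with probability at most $0.1$. It exceeds $20$ times its expected time bound with probability at most $0.05$. So each trial is correct and fast with probability at least $3/4$.

By Hoeffding's inequality, with probability at least $1-\exp(-R/8)$ more than half of the trials are correct and fast. Then \textsc{Same} returns the correct answer in time $O_\delta(R\,\Gamma\,r^{(1+\delta)/2})$. Take $R=40$.
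\end{proof}

\subsection{From pairs to a consistent labeling}

Take $R=\Theta(\log n)$. Stop \textsc{Same} at the above time bound for $r=n$, and answer ``no'' if it has not finished. Use one random string for all unordered pairs, and answer ``yes'' when $u=v$. This defines a reflexive symmetric relation $\sim$ on $V$. By a union bound, with probability at least $0.99$ it is correct on all pairs of good vertices. We assume this event from now on.

A bad vertex may be related to anything, so sampled vertices cannot be used as representatives without a check.

\begin{algorithm}[H]
\caption{\textsc{FindRepresentatives}}\label{alg:rep}
\begin{algorithmic}[1]
\State $s_0:=\lceil k/\xi\rceil$; choose $s$ uniformly from $\{0,\dots,s_0-1\}$; $W:=\emptyset$ \Comment{$W$ is a multiset}
\For{$i=1$ to $s$}
\State Add a uniformly random vertex $z_i$ to $W$
\If{three elements of $W$ violate transitivity of $\sim$} \Comment{a \emph{conflict}}
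\State Remove one such triple from $W$ \Comment{it contains $z_i$}
\EndIf
\EndFor
\State \Return the classes of $W$ under $\sim$
\end{algorithmic}
\end{algorithm}

After every iteration, $\sim$ is an equivalence relation on $W$. To answer a query $x$, compute $\{z\in W:z\sim x\}$. If this set is one of the classes, output that class. Otherwise output $\bot$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 2]
Preprocessing evaluates $\sim$ at most $s_0^2$ times, and a query at most $s_0$ times. A conflict occurs exactly when the elements related to $z_i$ form a nonempty set that is not a class, so it is found in time $O(s_0)$. This gives the time and space bounds.

For the error, imagine running all $s_0$ iterations, and let $b$ be the number of bad samples. Say that iteration $i$ \emph{fails} if $z_i$ is bad, or causes a conflict, or finds no good vertex of its own cluster in $W$.

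Every conflict removes a bad sample, so there are at most $b$ conflicts. Consider the number of clusters that have a good vertex in $W$. An iteration that fails only for the third reason increases it by one, and a conflict decreases it by at most two. So there are at most $k+2b$ such iterations, and at most $k+4b$ failures in all.

The expected fraction of vertices $x$ that would fail as $z_{s+1}$ is therefore at most $(k+4\E b)/s_0$. By Lemma~\ref{lem:good} this is $O_\delta(\xi\log(1/\xi))$. Every other $x$ is labeled with the class that contains the good vertices of its cluster, and distinct clusters have distinct classes. Markov's inequality completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $N\to\infty$ and all other parameters are constant.

\subsection{The hard instance}

\begin{lemma}\label{lem:exp}
Let $\pi_1,\pi_2,\dots$ be independent uniform permutations of $[N]$. For each $u$, choose $D_0\ge10$ of the edges $(u,\pi_i(u))$, with indices independent of the permutations. Then w.h.p.\ at least $D_0|S|/10$ chosen edges leave every set $S$ with $|S|\le N/2$.
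\end{lemma}
\begin{proof}
Let $|S|=s$ and $m=D_0s$. Any $j$ of the $m$ chosen edges with tail in $S$ all end in $S$ with probability at most $(s/N)^j$. So $S$ violates the claim with probability at most
\[
\binom m{\lfloor m/10\rfloor}(s/N)^{0.9m}\le2^{m/2}(s/N)^{0.9m}\le(s/N)^{4s}.
\]
The union bound is $\sum_{1\le s\le N/2}\big(\mathrm e\,(s/N)^3\big)^s=o(1)$.
\end{proof}

Fix integers $M\ge1$, $q\ge2$ and $10\le D_0<D_1<\dots<D_M=D$. Let $A=\Z_2\times\Z_q^M$, with coordinates numbered $0,\dots,M$.

\paragraph{Base graph.} Take independent uniform permutations $\pi_1,\dots,\pi_{2D}$ of $[N]$, and all edges $(u,\pi_i(u))$. Name an edge by its index and its tail if $i\le D$, and by its index and its head if $i>D$. This groups the edges into $2N$ \emph{stars} of $D$ edges each. The choices below are attached to these names and are independent of the permutations.

\paragraph{Levels.} In each star, independently choose a uniformly random chain of subsets of sizes $D_0,\dots,D_M$. Let $E_\ell$ be the union of the subsets of size $D_\ell$. The \emph{level} of an edge is the least $\ell$ for which it lies in $E_\ell$.

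\paragraph{Lift.} For an edge $e$ of level $\ell\ge1$, let $\omega(e)\in A$ have independent uniform coordinates below $\ell$, a $1$ in coordinate $\ell$, and zeros above. For an edge of level $0$ let $\omega(e)=0$. Choose $g:[N]\to A$ uniformly, and for $e=(u,v)$ put
\[
y(e)=\omega(e)+g(v)-g(u).
\]
The graph $G$ has vertex set $[N]\times A$. It has an edge from $(u,b)$ to $(v,b+y(e))$ for each base edge $e=(u,v)$ and each $b\in A$. Adjacency lists are ordered by the index $i$. Thus $n=|A|N$ and $d=2D$.

\begin{lemma}\label{lem:inst}
W.h.p.\ the sets $C_a=\{(u,a+g(u)):u\in[N]\}$, for $a\in A$, form a clustering of $G$ with
\[
k=2q^M,\qquad\varphi=\frac{D_0}{20D},\qquad\e=\frac{1-D_0/D}{q},\qquad h=q^M .
\]
\end{lemma}
\begin{proof}
The lift of $e$ that starts in $C_a$ ends in $C_{a+\omega(e)}$. So each $C_a$ induces a copy of $([N],E_0)$. Apply Lemma~\ref{lem:exp} to the first $D$ permutations and to the inverses of the last $D$. This gives expansion in both directions.

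Identify $\Z_q$ with $\{0,\dots,q-1\}$, and let the layer of $C_a$ be the lexicographic rank of $(a_M,\dots,a_1)$. An edge of level $\ell\ge1$ leaving $C_a$ is forward unless $a_\ell=q-1$.
\end{proof}

\subsection{Moment bounds for random edge sets}

Call a random edge set \emph{$p$-sparse} if it contains any given $j$ edges with probability at most $p^j$. The set $E_\ell$ is $(D_\ell/D)$-sparse. Given $E_\ell$, the set $E_{\ell-1}$ is $(D_{\ell-1}/D_\ell)$-sparse. Paths, balls and components below ignore edge directions. The next two lemmas follow the tree-graph method of Aizenman and Newman~\cite{AN}.

\begin{lemma}\label{lem:ball}
W.h.p., for all $\ell$ and $s$, every ball of radius $s$ in $([N],E_\ell)$ has at most $(4D_\ell)^s\ln^3N$ vertices.
\end{lemma}
\begin{proof}
The claim is trivial for $s>\ln N$. Fix the base graph, a center $v$ and $s\le\ln N$, and let $Y$ be the size of the ball. For any $u_1,\dots,u_j$ in the ball, a breadth-first tree gives edge-disjoint paths $P_1,\dots,P_j$ in $E_\ell$, each of length at most $s$. Here $P_i$ starts at $v$ or on an earlier path, and ends at $u_i$.

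There are at most $js+1$ choices for the start of $P_i$, and the base graph has degree $4D$. Hence
\[
\E Y^j\le\Big((js+1)\sum_{r\le s}(4D)^r(D_\ell/D)^r\Big)^j\le\big(2(js+1)(4D_\ell)^s\big)^j .
\]
Take $j=\lceil3\ln N\rceil$, and apply Markov's inequality and a union bound.
\end{proof}

\begin{lemma}\label{lem:forest}
Consider a forest in which at most $n_s$ vertices lie at distance $s$ from any given vertex, and a $p$-sparse subset of its edges. Let $\kappa>1$ and $\chi=\sum_{s\ge0}n_s(\kappa p)^s$. Let $Y$ be the number of vertices that the subset connects to a fixed set of at most $z$ roots. Then, for every integer $j\ge1$,
\[
\Pr[Y\ge\mathrm e\,j\chi/\ln\kappa]\le\kappa^z\mathrm e^{-j}.
\]
\end{lemma}
\begin{proof}
As before, a $j$-tuple of such vertices is reached by edge-disjoint paths, each starting at a root or on an earlier path. If their lengths are $s_1,\dots,s_j$, there are at most $(z+\sum_is_i)^j\prod_in_{s_i}$ choices of paths. Each choice is present with probability at most $p^{\sum_is_i}$. Since $x^j\le(j/\ln\kappa)^j\kappa^x$ for $x\ge0$, we obtain $\E Y^j\le\kappa^z(j\chi/\ln\kappa)^j$. Now apply Markov's inequality.
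\end{proof}

\subsection{Cycles and components of the explored graph}

We let a probe reveal a base edge $e$ together with $y(e)$. This only helps the algorithm. Consider an algorithm that is given random distinct $u^*,v^*\in[N]$ and makes at most $Q\le N/2$ probes, never repeating an edge.

Let $U$ consist of $u^*,v^*$ and the endpoints of the probed edges, so that $|U|\le4Q$. Let $X_\ell$ be the graph on $U$ formed by the probed edges of $E_\ell$. Define
\begin{itemize}
\item $Z_\ell$, the number of probes that close a cycle in $X_\ell$;
\item $S_\ell$, the sum of the squared component sizes of $X_\ell$ at the end.
\end{itemize}
Write $Y\lesssim f$ if w.h.p.\ $Y\le f\cdot\log^{O(1)}N$. The first lemma says that cycles need large components.

\begin{lemma}\label{lem:birthday}
If $S_\ell\lesssim S$, then $Z_\ell\lesssim S/N$. If moreover $S\le N^{1-\Omega(1)}$, then w.h.p.\ $u^*$ and $v^*$ lie in different components of $X_\ell$.
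\end{lemma}
\begin{proof}
Condition on everything except the permutations. Given the past, a probe returns a vertex that is uniform over at least $N/2$ possibilities. So a probe from a component $K$ of $X_\ell$ closes a cycle with probability at most $2|K|/N$. Each vertex is probed at most $4D$ times, so these bounds sum to at most $8DS_\ell/N$.

For any $\mu$, the expected number of cycles closed while the running sum is at most $\mu$ is at most $\mu$. Markov's inequality gives the first claim.

A probe joins the components of $u^*$ and $v^*$ only if it starts in one and lands in the other. The corresponding bounds sum to at most $16DS_\ell/N$, and the same argument gives the second claim.
\end{proof}

We now describe what the algorithm knows. Fix $\ell$. Call coordinates $0,\dots,\ell$ of an element of $A$ its \emph{low part}, and the others its \emph{high part}. Let $\mathcal G_\ell$ consist of the permutations, the algorithm's coins, $u^*,v^*$, the set $E_\ell$, the high parts of all $y(e)$, and the low parts of $y(e)$ for $e\notin E_\ell$.

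\begin{lemma}\label{lem:gauge}
Given $E_\ell$, the levels of the edges in $E_\ell$ are independent of $\mathcal G_\ell$. Moreover, condition on $\mathcal G_\ell$, on the levels and the values of $\omega$ on $E_\ell$, and on the answers so far. Then the low part of $g$ is determined up to an independent uniform shift on each current component of $X_\ell$ and at each unseen vertex.
\end{lemma}
\begin{proof}
If $e\in E_\ell$, the high part of $\omega(e)$ is zero, whatever its level. If $e\notin E_\ell$, the low part of $\omega(e)$ is uniform. So the low parts of $y$ outside $E_\ell$ are uniform, independently of $g$, of the levels, and of $\omega$ on $E_\ell$. This proves the first claim, and shows that the low part of $g$ is uniform before any answer is seen. The answers fix exactly its differences along the edges of $X_\ell$.
\end{proof}

The main step is a converse to Lemma~\ref{lem:birthday}: large components need cycles at the level above.

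\begin{lemma}\label{lem:advice}
Let $\ell\ge1$ and $\theta\in(0,1)$ satisfy $(4D_\ell)^{1-\theta}D_{\ell-1}<D_\ell$. If $Z_\ell\lesssim Z$ with $Z\ge1$, then
\[
S_{\ell-1}\lesssim Z^2Q^{2\theta}+Q^{1+\theta}.
\]
\end{lemma}
\begin{proof}
Choose an integer $z=Z\log^{O(1)}N$ such that $Z_\ell\le z$ w.h.p.

\textbf{Step 1: few explored graphs are possible.}
Consider a probe of an edge $e\in E_\ell$ that closes no cycle in $X_\ell$. By Lemma~\ref{lem:gauge}, the low part of $y(e)$ is uniform given $\mathcal G_\ell$, the levels in $E_\ell$ and the past. Write these values in order on a tape, and pad it with fresh uniform values. The tape is independent of $\mathcal G_\ell$ and of the levels in $E_\ell$.

Condition on $\mathcal G_\ell$ and the tape, and assume the event of Lemma~\ref{lem:ball} for $E_\ell$. The set $E_{\ell-1}$ is still $p$-sparse, with $p=D_{\ell-1}/D_\ell$. The run is now determined by the answers to the probes that close cycles in $X_\ell$.

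For each $\sigma\in A^z$, simulate the algorithm with the entries of $\sigma$ as these answers. Stop after $Q$ probes, or before a $(z+1)$-st cycle is closed. The resulting version $X^\sigma$ of $X_\ell$ is a fixed graph. It consists of a forest $F^\sigma$ on at most $4Q$ vertices and at most $z$ further edges. If $Z_\ell\le z$, then $X_\ell=X^\sigma$ for some $\sigma$.

\textbf{Step 2: a union bound over these graphs.}
In each forest $F^\sigma$ we may take
\[
n_s=\min\{4Q,\ (4D_\ell)^s\ln^3N\}\le(4Q)^\theta(4D_\ell)^{(1-\theta)s}\ln^3N .
\]
By hypothesis there is a constant $\kappa\in(1,\mathrm e]$ with $\kappa p(4D_\ell)^{1-\theta}<1$. Then $\chi=O(Q^\theta\log^3N)$.

Apply Lemma~\ref{lem:forest} with $j=\lceil3z\ln N\rceil$ to every $\sigma$ and every $z$-tuple of roots. The total failure probability is at most $(\mathrm e|A|N^{-2})^z=o(1)$. So w.h.p., for every $\sigma$, any $z$ components of $F^\sigma\cap E_{\ell-1}$ contain at most $z\Lambda$ vertices, where $\Lambda=O(Q^\theta\log^4N)$. In particular, all but the $z$ largest components have size at most $\Lambda$.

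The further edges of $X^\sigma$ touch at most $2z$ components. These and the $z$ largest ones contain at most $3z\Lambda$ vertices. For the true $\sigma$, every other component is also a component of $X_{\ell-1}$. Hence $S_{\ell-1}\le(3z\Lambda)^2+4Q\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:reduce}
Suppose that every algorithm with $Q$ probes has $S_0\lesssim N^{1-\Omega(1)}$. Then, for large $N$, every oracle with error $1/100$ has cost more than $Q/(2|A|+1)$.
\end{lemma}
\begin{proof}
Suppose not. Run the preprocessing and query all vertices in the fibers $\{u^*\}\times A$ and $\{v^*\}\times A$. Output the shift $a\in A$ that maximizes the number of $b$ for which $(u^*,b)$ and $(v^*,b+a)$ get the same label. This takes at most $Q$ probes.

When the oracle succeeds, at most $4\%$ of the fibers have a quarter or more of their vertices misclassified. Suppose neither queried fiber is among them. Then the shift $g(v^*)-g(u^*)$ has more than $|A|/2$ agreements, and every other shift has fewer than $|A|/2$. So the output is $g(v^*)-g(u^*)$ with probability at least $0.9\cdot0.92-o(1)>0.8$.

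On the other hand, by Lemma~\ref{lem:birthday}, w.h.p.\ $u^*$ and $v^*$ lie in different components of $X_0$. By Lemma~\ref{lem:gauge} with $\ell=0$, coordinate $0$ of $g(v^*)-g(u^*)$ is then uniform given the algorithm's view. So the output is correct with probability at most $1/2+o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of item 1]
Take $M=1$, $q=h$, $D=\max\{20,\lceil1/\rho\rceil\}$ and $D_0=D-1$. Lemma~\ref{lem:inst} gives a $(2h,1/25,\e,h)$-clustering.

Let $c=1/(D\ln(4D))$ and $\theta=1-c$. Then $(4D)^{1-\theta}D_0=\mathrm e^{1/D}(D-1)<D$. Let $Q=N^{1/2+c/8}$. Since $S_1\le(4Q)^2$, Lemma~\ref{lem:birthday} gives $Z_1\lesssim N^{c/4}$. By Lemma~\ref{lem:advice},
\[
S_0\lesssim N^{c/2}Q^{2-2c}+Q^{2-c}\le2N^{1-c/4}.
\]
Now apply Lemma~\ref{lem:reduce}, and note that $c=\Omega(\rho/\log(1/\rho))$.
\end{proof}

\begin{proof}[Proof of item 2]
Since $\eta$ is arbitrary, it suffices to prove a bound of $\Omega(N^{1-\eta})$. Take
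\[
\theta=\eta/4,\quad M=\lceil\log_{3/2}(1/\eta)\rceil+1,\quad q=\lceil1/\e\rceil,\quad D_0=10,\quad D_\ell=\lceil(4D_{\ell-1})^{1/\theta}\rceil+1 .
\]
The degree $d=2D$ depends only on $\eta$, and Lemma~\ref{lem:inst} gives a $(2q^M,1/d,\e,q^M)$-clustering. The hypothesis of Lemma~\ref{lem:advice} holds at every level.

Let $Q=N^{1-\eta}$, and suppose that $Z_\ell\lesssim N^{1-x}$ with $\eta\le x\le1$. By Lemma~\ref{lem:advice},
\begin{equation}\label{eq:rec}
S_{\ell-1}\lesssim N^{2-2x+\eta/2}+N^{(1-\eta)(1+\eta/4)}\le N^{2-3x/2}+N^{1-\eta/2}.
\end{equation}
Lemma~\ref{lem:birthday} then gives $Z_{\ell-1}\lesssim N^{1-\min\{1,3x/2\}}$.

Since $Z_M\le Q$, we may start with $x=\eta$. After $M-1$ steps we have $Z_1\lesssim1$. Then \eqref{eq:rec} gives $S_0\lesssim N^{1/2}+N^{1-\eta/2}$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:out}}

\begin{proof}
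Let $\theta=\eta/2$, fix an integer $D>10^{1/\theta}$, and let $p=10/D$. Then $pD^{1-\theta}<1$.

Take two classes $C_1,C_2$ of $N$ vertices each, and name the vertices by a uniformly random bijection with $[2N]$. The out-edges of $C_2$ are given by $D$ random permutations of $C_2$. The out-edges of $C_1$ are given by $10$ random permutations of $C_1$ and $D-10$ random bijections from $C_1$ to $C_2$. Shuffle the out-list of each vertex of $C_1$ independently. With $d=2D$, Lemma~\ref{lem:exp} shows that w.h.p.\ the classes form a $(2,1/d,0,2)$-clustering.

Let $x'$ be uniform in $C_2$. In experiment $i\in\{1,2\}$, let $x$ be uniform in $C_i\setminus\{x'\}$. An oracle with error $1/100$ distinguishes the experiments with constant advantage, by comparing the labels of $x$ and $x'$. We show that $Q=O(N^{1-\eta})$ out-neighbor probes cannot do so.

\textbf{Marking.} Mark $x$. Every marked vertex has $10$ marked positions in its out-list, and a vertex that is first seen through a marked position becomes marked. In experiment 1 the marked positions are those that lead into $C_1$. In experiment 2 they are chosen uniformly and have no effect on the graph.

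In experiment 2 the answers are independent of the marks. A vertex at depth $s$ in the discovery tree of $x$ is marked with probability $p^s$. So the final number $m$ of marked vertices satisfies
\[
\E m\le\sum_{s\ge0}\min\{Q+1,D^s\}\,p^s\le(Q+1)^\theta\sum_{s\ge0}(pD^{1-\theta})^s=O(Q^\theta).
\]

\textbf{Coupling.} Expose both graphs on demand. We keep the answers and the marks equal in the two experiments, and give each seen unmarked vertex the same class and the same shuffle in both. Let $m'$ be the current number of marked vertices.

A probe at a marked vertex returns an unseen vertex with probability $1-O(Q/N)$ in both experiments. Its name is then uniform among the unused names, and it is either marked in both or in $C_2$ in both. There are at most $Dm$ such probes.

A probe at an unmarked vertex returns a uniform vertex of the target class that is not yet in the image of the relevant bijection. The available seen vertices differ between the experiments only at marked vertices and their out-neighbors. The numbers of unseen vertices in each class differ by at most $m'$. So the step can be coupled except with probability $O(m'/N)$. The same bound holds for the class of a new name supplied by the algorithm.

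In total the coupling fails with probability $O(Q\,\E m/N)=O(Q^{1+\theta}/N)=o(1)$.
\end{proof}

\end{document}
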